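# The worst-case gain from maximum packing in two-layer loss systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a loss system with dedicated and shared servers, maximum packing moves a customer from a shared server to a dedicated one whenever possible. We determine how much this can gain over plain overflow routing. For Poisson arrivals and exponential service times with a common rate, packing lowers the overall blocking probability by at most $0.1331\ldots$, and this constant is sharp. Under the same assumptions, if no class has more than $m$ dedicated servers, then multiplying the number of shared servers by $m+1$ compensates every class for the absence of packing. This factor is also sharp. The first result rests on a new product-form stochastic lower bound for the overflow system.

## 1 Introduction

A two-layer loss system has a group of dedicated servers for each customer class, and a common group that receives their overflow. A customer may still hold a shared server after a dedicated one has become free. The maximum packing policy of Everitt and Macfadyen [2] removes this waste, at the price of transferring customers during service. This paper asks how much those transfers can be worth.

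Jonckheere and Leskelä [5], continuing work with George [3], proved that packing stochastically increases the total number of customers when the service rates are equal. The packed system has a product-form distribution, so this gives a computable upper bound. The bound was accurate in their experiments. Their only guarantee of its accuracy comes from a lower bound that divides the shared servers among the classes, and thus gives up all benefit of sharing.

For a single overflowing group, related bounds are due to Hordijk and Ridder [4] and to van Dijk and van der Sluis [13], who also give an analytic error estimate. Borst, Boucherie, and Boxma [1] developed two-moment approximations for systems with repacking. The worst case over all multiclass systems does not appear to have been studied.

Our goal is to find this worst case. Let $b$ and $b^{\rm mp}$ be the overall blocking probabilities without and with packing. For exponential service times with a common rate, we prove that
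$$
\sup\,(b-b^{\rm mp})=\max_{\rho>0}\frac1\rho\Big(\frac1{1+\rho}-e^{-\rho}\Big)=0.1331\ldots,
$$
where the supremum runs over all numbers of classes, server configurations, and arrival rates. This follows from a load-dependent bound, which is asymptotically sharp for every mix of classes. We also find the exact worst-case number of shared servers needed to do without packing.

The main tool is a comparison with the system having infinitely many shared servers, in which the classes are independent. We show that conditioning its stationary distribution on the capacity constraint gives a stochastic lower bound for the finite system. We then compare this bound with the packed system, by reading a formula of Kosten [9] as a statement about a first passage time. It follows that packing, although it increases the total occupancy, stochastically decreases the occupancy of the shared layer.

Section 2 defines the models, and Section 3 compares the overflow of a single class with and without packing. Section 4 contains the stochastic comparisons, Section 5 derives the sharp performance bounds, and Section 6 concludes.

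## 2 Model description

### 2.1 Overflow routing

There are $K$ classes. Class $k$ has Poisson arrivals of rate $\lambda_k>0$, exponential service times of rate $\mu_k>0$, and $m_k\ge0$ dedicated servers in layer 1. All arrival processes and service times are independent. Layer 2 has $n$ shared servers. An arriving customer takes a dedicated server if possible, otherwise takes a shared server if possible, and otherwise is lost.

Put $\rho_k=\lambda_k/\mu_k$ and $\rho_{\rm net}=\sum_k\rho_k$. Let $X_{i,k}$ be the stationary number of class-$k$ customers in layer $i$, and let $X_2=\sum_kX_{2,k}$. We write $a$ for the mean total number of customers, $b_k$ for the class-$k$ blocking probability, and $b=\sum_k\lambda_kb_k/\sum_k\lambda_k$. Whenever the service rates are equal, we scale time so that $\mu_k=1$. In that case $a=\rho_{\rm net}(1-b)$.

For a Poisson variable $N$ with mean $\rho$, define
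$$
B(m,\rho)=P(N=m\mid N\le m),\qquad I(m,\rho)=E(m-N\mid N\le m).
$$
These are the blocking probability and the mean number of idle servers in an Erlang loss system, and they satisfy $I=m-\rho+\rho B$. We abbreviate $B_k=B(m_k,\rho_k)$ and $I_k=I(m_k,\rho_k)$. Layer 1 consists of independent Erlang systems, so $EX_{1,k}=m_k-I_k$.

### 2.2 Maximum packing

Under maximum packing, a dedicated server that becomes free takes over a customer of its class from layer 2, if there is one. We denote the stationary occupancies by $Y_{i,k}$, put $Y_2=\sum_kY_{2,k}$, and mark performance quantities by the superscript mp.

Let $N_k$ be independent Poisson variables with means $\rho_k$, and set
$$
W_k=(N_k-m_k)^+,\qquad W=\sum_kW_k .
$$
Then $(Y_{1,k},Y_{2,k})_k$ has the law of $(N_k\wedge m_k,W_k)_k$ given $W\le n$ [5, Remark 1]. In particular, the conditional mean of $m_k-Y_{1,k}$ is $I_k$ when $Y_{2,k}=0$, and zero otherwise. Hence
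$$
a^{\rm mp}-a=\sum_kI_k\,P(Y_{2,k}>0)-(EX_2-EY_2). \tag{1}
$$

### 2.3 Unlimited second layer

Let $U_k$ and $V_k$ be the stationary numbers of class-$k$ customers in layers 1 and 2 under overflow routing with $n=\infty$, and put $V=\sum_kV_k$. The pairs $(U_k,V_k)$ are independent. Kosten's formula [9] (see also Riordan's appendix to [14]) states that, with the index $k$ omitted on the right,
$$
E\,V_k(V_k-1)\cdots(V_k-j+1)=\frac{\rho^j}{c_m(j)},\qquad
c_m(j)=\sum_{i=0}^m\binom mi\frac{j(j+1)\cdots(j+i-1)}{\rho^i}. \tag{2}
$$
These moments are at most $\rho^j$, so they determine the law of $V_k$. The case $j=1$ gives $EV_k=\rho_kB_k$.

## 3 Preliminary results

The usual stochastic order $\le_{\rm st}$ is not preserved by conditioning on a capacity constraint, so we need a stronger order. Throughout, "increasing" and "decreasing" are meant in the weak sense.

For a random variable $\xi$ in $\mathbb Z_+$, let $F_\xi$ be its distribution function. The *reversed hazard order* $\xi\le_{\rm rh}\eta$ means here that $F_\xi(0)>0$ and that $F_\eta/F_\xi$ is increasing on $\mathbb Z_+$. If also $F_\eta(0)>0$, this immediately implies
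$$
(\xi\mid\xi\le n)\le_{\rm st}(\eta\mid\eta\le n)\quad\text{for all }n. \tag{3}
$$
We write $\xi\in\mathcal L$ if $F_\xi$ is positive and log-concave on $\mathbb Z_+$, or equivalently, if $\xi\le_{\rm rh}\xi+1$. The first lemma is standard [10, Section 1.B], and we include a short proof.

**Lemma 1.** *If $\xi\le_{\rm rh}\eta$ and $\zeta\in\mathcal L$ is independent of both, then $\xi+\zeta\le_{\rm rh}\eta+\zeta$. Moreover, $\mathcal L$ is closed under independent sums.*

*Proof.* The ratio $F_\eta/F_\xi$ is a distribution function, so the law of $\eta$ is a mixture of the laws of $\xi\vee j$, $j\ge0$. It therefore suffices to treat $\eta=\xi\vee j$.

In this case $F_{\eta+\zeta}(t)/F_{\xi+\zeta}(t)$ vanishes for $t<j$. For $t\ge j$ it equals $(p+\beta_t)/(\alpha_t+\beta_t)$, where $p=P(\xi\le j)$ and
$$
\alpha_t=E\Big[\frac{F_\zeta(t-\xi)}{F_\zeta(t-j)};\,\xi\le j\Big],\qquad
\beta_t=E\Big[\frac{F_\zeta(t-\xi)}{F_\zeta(t-j)};\,\xi>j\Big].
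$$
By log-concavity, $\alpha_t$ decreases and $\beta_t$ increases in $t$. Since $\alpha_t\ge p$, the ratio increases. The second claim is the case $\eta=\xi+1$. ∎

**Lemma 2.** *For every $k$, we have $V_k,W_k\in\mathcal L$ and $W_k\le_{\rm rh}V_k$.*

*Proof.* We omit the index $k$. For $s\ge1$ we have $F_W(s-1)/F_W(s)=1-B(m+s,\rho)$, which increases in $s$. Thus $W\in\mathcal L$. If $m=0$, then $V$ and $W$ have the same law, so assume $m\ge1$.

*Step 1: both laws are Poisson mixtures.* Let $Z$ be the $M/M/\infty$ queue with arrival rate $\rho$ and service rate one. Let $P_x$ be its law when started at $x$, and let $T=\inf\{t:Z_t\ge m\}$. Pascal's rule applied to (2) gives
$$
\rho\,\big(c_{x+1}(j)-c_x(j)\big)+x\,\big(c_{x-1}(j)-c_x(j)\big)=j\,c_x(j).
$$
Thus, under $P_0$, the process $e^{-jt}c_{Z_t}(j)$ stopped at $T$ is a bounded martingale, and $E_0e^{-jT}=1/c_m(j)$. By (2), $V$ is Poisson with random mean $L=\rho e^{-T}$, where $Z_0=0$.

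Likewise, $W$ is Poisson with random mean $L'=(\rho-\Gamma)^+$, where $\Gamma$ is the $m$th point of a unit-rate Poisson process. Let $\Phi$ and $\Psi$ be the distribution functions of $L$ and $L'$. Both are positive on $(0,\infty)$. With $g_s(u)=e^{-u}u^s/s!$, we obtain
$$
F_V(s)=\int_0^\infty\Phi\,g_s\,du,\qquad F_W(s)=\int_0^\infty\Psi\,g_s\,du .
$$
Since $g_{s+1}/g_s$ is increasing, the following holds for every positive $w$ and increasing $h$ for which the integrals exist:
$$
s\mapsto\frac{\int h\,w\,g_s\,du}{\int w\,g_s\,du}\quad\text{is increasing.} \tag{4}
$$

*Step 2: $V\in\mathcal L$.* The passage time of a birth–death process on $\mathbb Z_+$ from $0$ to $m$ is a sum of $m$ independent exponential variables [8]. Hence $T$ has a log-concave density, and $\log P_0(T\ge t)$ is concave and decreasing on $\mathbb R$. Because $\log(\rho/u)$ is convex in $u$, the function $\Phi(u)=P_0(T\ge\log(\rho/u))$ is log-concave. So is $f(u)=\Phi(u)e^{-u}$.

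The rest of this step is a classical moment inequality [7]. For $s\ge1$, integration by parts gives
$$
F_V(s-1)=\int_0^\infty(-f'/f)\,\Phi\,g_s\,du .
$$
As $-f'/f$ is increasing, (4) shows that $F_V(s-1)/F_V(s)$ is increasing.

*Step 3: $W\le_{\rm rh}V$.* By (4), it suffices to show that $\Phi/\Psi$ is increasing. This ratio is one for $u\ge\rho$. Under $P_0$, the variable $Z_t$ is Poisson with mean $\rho-\rho e^{-t}$. Therefore the ratio at $u=\rho e^{-t}$ equals
$$
r(t)=\frac{P_0(T>t)}{P_0(Z_t<m)} .
$$
We must show that $r$ is decreasing. We claim that
$$
P_x(T>t)\le r(t)\,P_x(Z_t<m)\quad\text{for all }x\ge0. \tag{5}
$$

For $x=0$ this is an equality. For $x>0$ we use the path exchange argument of Karlin and McGregor [6]. Run independent copies $Z$ and $Z'$ from $0$ and $x$, and exchange their continuations when they first meet. This preserves their joint law, and $Z<Z'$ until they meet.

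Suppose that, before the exchange, $Z_t<m$ and $Z'$ stays below $m$ on $[0,t]$. After the exchange, the path from $0$ stays below $m$ on $[0,t]$, and the path from $x$ is below $m$ at time $t$. This is true whether or not the paths meet by time $t$. Hence
$$
P_0(Z_t<m)\,P_x(T>t)\le P_0(T>t)\,P_x(Z_t<m),
$$
which is (5). By the Markov property, for $\tau\ge0$,
$$
P_0(T>\tau+t)\le E_0\,P_{Z_\tau}(T>t)\le r(t)\,P_0(Z_{\tau+t}<m).
$$
Thus $r(\tau+t)\le r(t)$. ∎

## 4 Stochastic comparisons

### 4.1 A product-form lower bound

**Theorem 1.** *Assume that the service rates are equal. Then, in the coordinatewise stochastic order,*
$$
\big((U_1,\dots,U_K,V)\mid V\le n\big)\ \le_{\rm st}\ (X_{1,1},\dots,X_{1,K},X_2).
$$

The idea is related to jump-over blocking [12]. Suppose that a class, instead of losing a customer, skips the whole excursion that it would have made above the capacity limit. This preserves the product form, and it can only lower the occupancy of the class's dedicated servers.

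*Proof.* Write a state as $(x,z)$, where $x$ and $z$ are the occupancy vectors of the two layers, and let $|z|=\sum_kz_k$. Since the rates are equal, $(x,|z|)$ evolves as a Markov process.

This process is stochastically monotone. Indeed, a common arrival preserves the coordinatewise order of two states. Where two ordered states agree in a coordinate, departures from that coordinate have the same rate and can be made simultaneous. Consequently, the transition semigroup $(P_t)$ preserves the set $\mathcal H$ of increasing functions of $(x,|z|)$.

Let $\pi_k$ be the law of $(U_k,V_k)$, and let $\nu$ be $\prod_k\pi_k$ conditioned on $|z|\le n$. Write the generator as $G=\sum_kG_k$, where $G_k$ contains the transitions of class $k$. We show that
$$
\nu(G_kh)\ge0\quad\text{for all }h\in\mathcal H. \tag{6}
$$

Fix the coordinates of all other classes, and put $s=n-\sum_{l\ne k}z_l$. Let $f(i,j)$ be the value of $h$ at $(x_k,z_k)=(i,j)$, extended by zero to $j>s$. Under $\nu$, the conditional law of $(x_k,z_k)$ is proportional to $\pi_k$ restricted to $j\le s$.

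Apply the balance equations of $\pi_k$ to the finitely supported function $f$. Separating the transitions between levels $s$ and $s+1$, we get
$$
\sum_i\sum_{j\le s}\pi_k(i,j)\,G_kf(i,j)
=\rho_k\pi_k(m_k,s)f(m_k,s)-(s+1)\sum_i\pi_k(i,s+1)f(i,s).
$$
The flows between these two levels also balance, so that
$$
\rho_k\pi_k(m_k,s)=(s+1)\sum_i\pi_k(i,s+1).
$$
The right-hand side of the first identity therefore equals
$$
(s+1)\sum_i\pi_k(i,s+1)\,\big[f(m_k,s)-f(i,s)\big]\ \ge\ 0 .
$$
This proves (6).

It follows that $\frac d{dt}\nu(P_th)=\nu(GP_th)\ge0$ for $h\in\mathcal H$. Letting $t\to\infty$ gives $\nu(h)\le Eh(X)$. ∎

### 4.2 Occupancy of the second layer

**Theorem 2.** *Assume that the service rates are equal. Then*
$$
Y_2\ \le_{\rm st}\ (V\mid V\le n)\ \le_{\rm st}\ X_2 .
$$

**Remark 1.** The coupling behind [5, Theorem 2] does not give this order. Packing keeps layer 1 fuller, so an arrival may enter layer 2 in the packed system and layer 1 in the original one.

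*Proof of Theorem 2.* In the sum $W_1+\dots+W_K$, replace each $W_k$ by $V_k$, one at a time, keeping the terms independent. By Lemmas 1 and 2, the sum of the other terms always belongs to $\mathcal L$, and each replacement increases the total in the order $\le_{\rm rh}$. Hence $W\le_{\rm rh}V$. The first inequality now follows from (3), and the second from Theorem 1. ∎

### 4.3 Additional shared servers

The next comparison holds pathwise and allows unequal service rates. Where needed, we display the number of shared servers as an argument.

**Theorem 3.** *Let $\sigma=\max_k\{(m_k+1)\mu_k\}/\min_k\mu_k$, and let $n'\ge\sigma n$. Start the overflow system with $n'$ shared servers and the packed system with $n$ shared servers empty. They can be coupled with common arrivals so that every customer lost by the former is also lost by the latter. In particular, $b_k(n')\le b_k^{\rm mp}(n)$ for all $k$.*

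*Proof.* Denote the states by $(x_{i,k})$ and $(y_{i,k})$, with layer-2 totals $x_2$ and $y_2$. We maintain the inequalities
$$
x_{1,k}\le y_{1,k}\ \text{ for all }k,\qquad n'-x_2\ge n-y_2. \tag{7}
$$

Common arrivals preserve the inequalities for layer 1. If a class-$k$ arrival increases $x_2$, then $x_{1,k}=y_{1,k}=m_k$. The arrival then also increases $y_2$, unless $y_2=n$. In either case (7) is preserved.

If $x_{1,k}=y_{1,k}$, then $y_{1,k}$ decreases at rate $\mu_ky_{1,k}1(y_{2,k}=0)\le\mu_kx_{1,k}$. Each such decrease can thus be matched with a decrease of $x_{1,k}$.

If $n'-x_2=n-y_2=i$, write $\mu_{\min}=\min_k\mu_k$. Then $y_2$ decreases at rate
$$
\sum_k\mu_k(m_k+y_{2,k})1(y_{2,k}>0)\le\sigma\mu_{\min}(n-i)\le\mu_{\min}(n'-i)\le\sum_k\mu_kx_{2,k}.
$$
Each such decrease can thus be matched with a decrease of $x_2$.

These matchings involve disjoint sets of transitions, so they can all be imposed at once. The remaining transitions do not violate (7). Finally, under (7), a class that is blocked in state $x$ is also blocked in state $y$. ∎

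## 5 Bounds on the steady-state performance

### 5.1 Overall blocking probability

Theorem 1 gives a conservative estimate of the blocking probability, with a bound on its relative error that does not depend on the loads.

**Theorem 4.** *If the service rates are equal, then*
$$
E(V-n)^+\ \le\ \rho_{\rm net}\,b\ \le\ EV-E(V\mid V\le n)\ \le\ (n+1)\,E(V-n)^+ .
$$

*Proof.* The loss rate is $\rho_{\rm net}b=\sum_k\rho_kB_k-EX_2=EV-EX_2$. Feeding the same customers to the finite and the unlimited system shows that $X_2\le_{\rm st}V\wedge n$, which gives the first inequality. The second follows from Theorem 1. The third follows from $P(V>n)\le E(V-n)^+$ and the identity
$$
EV-E(V\mid V\le n)=E(V-n)^++P(V>n)\,E(n-V\mid V\le n).\qquad∎
$$

Evaluating the upper bound only requires convolving $K$ sequences of length $n+1$.

**Example 1.** Let $(m_1,m_2)=(1,0)$, $n=2$, and $\rho_1=\rho_2=5$, with equal service rates. By [5, Table 1], $a=2.613$, and the bounds of [5] give $2.455\le a\le2.647$, to three decimals. Here $V_2$ is Poisson with mean $5$, and $V_1$ is Poisson with random mean $5e^{-T}$, where $T$ is exponential with rate $5$. Theorem 1 raises the lower bound to $5/6+E(V\mid V\le2)=2.604$.

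### 5.2 The gain in blocking probability

For a Poisson variable $N$ with mean $\rho$, define
$$
\delta(m,\rho)=\frac{I(m,\rho)\,P(N>m)}{\rho}=B(m,\rho)-\frac{E(N-m)^+}{\rho}.
$$
The two expressions agree because $\rho B=\rho-m+I$ and $E(N-m)^+=\rho-m+I\,P(N\le m)$. Let
$$
\gamma=\max_{\rho>0}\delta(1,\rho)=\max_{\rho>0}\frac1\rho\Big(\frac1{1+\rho}-e^{-\rho}\Big).
$$
We can now state the main result.

**Theorem 5.** *Assume that the service rates are equal. Then, for every $n$,*
$$
0\ \le\ b-b^{\rm mp}\ \le\ \sum_k\frac{\rho_k}{\rho_{\rm net}}\,\delta(m_k,\rho_k)\ \le\ \gamma=0.1331\ldots \tag{8}
$$
*If all $m_k\ge m\ge1$, then also $b-b^{\rm mp}\le0.51/\sqrt m$.*

*Moreover, fix any finite list of classes, and form a system from $R$ copies of each. For a suitable number $n_R$ of shared servers, $b-b^{\rm mp}$ converges to the sum in (8) as $R\to\infty$. In particular, $\gamma$ cannot be replaced by a smaller constant.*

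Example 2 below shows that the bound fails for unequal service rates, and also for individual classes. The proof requires locating the maximum of $\delta$.

**Lemma 3.** *We have $0.1331<\gamma<0.1332$. For all $\rho>0$, we have $\delta(m,\rho)<0.132$ when $m\ge2$, and $\delta(m,\rho)\le0.51/\sqrt m$ when $m\ge1$.*

*Proof.* Fix $m\ge1$, and let primes denote derivatives in $\rho$. Put
$$
v=\operatorname{Var}(N\mid N\le m),\qquad\psi=BI^2/m,\qquad Q=2v-I^2 .
$$
Direct differentiation gives $\rho I'=-v$, $\rho B'=BI$, and $P(N>m)'=B\,P(N\le m)$. Differentiating $I=m-\rho+\rho B$ then gives
$$
v=m-I-\rho BI=m-I-(I+\rho-m)I. \tag{9}
$$
These identities yield
$$
\rho\,\delta'=\frac mI(\psi-\delta),\qquad\rho\,\psi'=-\frac{\psi Q}{I},\qquad
\rho\,Q'=2v(1+3I+\rho-m)-2\rho I. \tag{10}
$$

*Step 1: $\psi$ is unimodal.* At a zero of $Q$, equation (9) reads $(\rho-m)I=m-I-\frac32I^2$. At such a point, (10) gives
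$$
\frac{\rho Q'}{I}=\frac32I^2+3I+2-m-\frac{2m}I .
$$
The right side is strictly decreasing in $\rho$, because $I$ is. Thus a zero with $Q'\le0$ cannot be followed by a zero with $Q'\ge0$.

As $\rho\to0$, we have $Q\to-m^2$. Since $m-N$ is an integer, $v\ge I-I^2$. Hence $Q>0$ whenever $I<2/3$, which holds for all large $\rho$. It follows that there is $\rho_0>0$ with $Q\le0$ on $(0,\rho_0]$ and $Q\ge0$ on $[\rho_0,\infty)$. So $\psi$ increases up to $\rho_0$ and decreases afterwards.

*Step 2: a one-point test.* We claim that, for any $r>0$,
$$
Q(r)>0\ \text{ and }\ \delta(r)\le\psi(r)\quad\Longrightarrow\quad\sup_\rho\delta(\rho)\le\psi(r). \tag{11}
$$
Let $\kappa$ be a primitive of $m/(\rho I)$. By (10), $((\psi-\delta)e^\kappa)'=\psi'e^\kappa$. Also, $\psi/\delta\to m+1$ as $\rho\to0$. Hence $(\psi-\delta)e^\kappa$ is positive on $(0,\rho_0]$ and decreasing afterwards.

Under the hypotheses of (11), we therefore have $r>\rho_0$ and $\psi\ge\delta$ on $(0,r]$. Thus $\delta$ increases on $(0,r]$. Since $\delta\le m/\rho$, it attains its maximum at some $\rho^*\ge r$. At that point $\delta(\rho^*)=\psi(\rho^*)\le\psi(r)$, which proves (11).

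*Step 3: the cases $m\le3$.* We apply (11) at the following points, where the values are rounded.

| $m$ | $r$ | $Q(r)$ | $\delta(r)$ | $\psi(r)$ |
|---|---|---|---|---|
| 1 | 0.868 | 0.21 | 0.13311 | 0.13316 |
| 2 | 1.9 | 0.45 | 0.12926 | 0.13179 |
| 3 | 3 | 0.69 | 0.12211 | 0.12443 |

This proves all claims for $m\le3$.

*Step 4: the cases $m\ge4$.* Take $r=m$, so that $I=mB$. For $N$ with mean $m$, Ramanujan's estimate, proved by Szegő [11], says that
$$
P(N\le m)=\tfrac12+c\,P(N=m)\quad\text{with }\tfrac12<c<\tfrac23 .
$$
Put $y=1/(2P(N=m))$. Then $B=1/(y+c)$ and $P(N>m)=(y-c)/(2y)$. Stirling's bounds give
$$
\frac{\pi m}2<y^2<\frac{\pi m}2e^{1/(6m)}<\frac\pi2(m+0.18),
$$
and in particular $y>2.5$.

By (9), the condition $Q(m)>0$ is equivalent to $2(y+c)(y+c-1)>3m$. It holds because the left side exceeds $2y^2-\frac12>\pi m-\frac12>3m$.

The condition $\delta(m)\le\psi(m)$ is equivalent to $(y-c)(y+c)^2/y\le2m$. It holds because
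$$
\frac{(y-c)(y+c)^2}{y}\le y^2+cy-c^2\le y^2+\frac23y-\frac49\le\frac4\pi y^2-0.36<2m .
$$

Now (11) gives
$$
\sup_\rho\delta(m,\rho)\le mB(m,m)^3<\frac{m}{\big(\sqrt{\pi m/2}+\frac12\big)^3}<\frac{0.51}{\sqrt m}.
$$
The third expression decreases in $m$ and is below $0.132$ at $m=6$. For the remaining cases, $1/B(4,4)=3.21875$ and $1/B(5,5)=3.5104$, so that $mB(m,m)^3<0.12$. ∎

*Proof of Theorem 5.* The first inequality in (8) is [5, Theorem 8]. For the second, note that $P(W\le n\mid W_k=j)$ decreases in $j$. Therefore
$$
P(Y_{2,k}>0)=P(W_k>0\mid W\le n)\le P(N_k>m_k).
$$
Theorem 2 gives $EX_2\ge EY_2$, so (1) implies
$$
\rho_{\rm net}(b-b^{\rm mp})=a^{\rm mp}-a\le\sum_kI_kP(N_k>m_k)=\sum_k\rho_k\,\delta(m_k,\rho_k).
$$
The remaining upper bounds follow from Lemma 3 and $\delta(0,\rho)=0$.

For sharpness, let all sums run over the original list of classes. Put $w=\sum_kEW_k$ and $n_R=\lceil Rw+R^{2/3}\rceil$. In the replicated system, $W$ has mean $Rw$ and variance $O(R)$, so $P(W\ge n_R)\to0$. Hence $b^{\rm mp}\le P(Y_2=n_R)\to0$.

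Without packing, the overflow rate is $R\sum_k\rho_kB_k$, while the throughput of layer 2 is at most $n_R$. Thus
$$
\liminf_{R\to\infty}b\ \ge\ \frac{\sum_k\rho_kB_k-w}{\sum_k\rho_k}=\frac{\sum_k\rho_k\,\delta(m_k,\rho_k)}{\sum_k\rho_k}.
$$
This matches the upper bound in (8). A list consisting of one class with $m_1=1$ and the maximizing load gives the limit $\gamma$. ∎

**Example 2.** Take $R$ classes, each with $m$ dedicated servers, arrival rate $\rho$, and service rate one. Add a class $0$ with $m_0=0$ and $\lambda_0=\mu_0$. Let $n=\lceil R\,E(N-m)^++R^{2/3}\rceil$. As above, $b^{\rm mp}$ and $b_0^{\rm mp}$ tend to zero as $R\to\infty$.

Without packing, the overflow intensity $\Lambda=\rho\sum_{k\ge1}1(X_{1,k}=m)$ has mean $R\rho B(m,\rho)$ and standard deviation at most $\rho\sqrt R$. Flow balance gives $E[\Lambda;X_2<n]\le n$. Hence, however $\mu_0$ depends on $R$,
$$
\limsup_{R\to\infty}\,(1-b_0)=\limsup_{R\to\infty}P(X_2<n)\le\frac{E(N-m)^+}{\rho B(m,\rho)} .
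$$
The right side tends to $1/(m+1)$ as $\rho\to0$, and $m$ is arbitrary.

Taking $\mu_0=1$ shows that $b_0-b_0^{\rm mp}$ can be arbitrarily close to one, even with equal rates. Taking $\mu_0=R^2$ makes almost all arrivals belong to class $0$. With unequal rates, therefore, $b-b^{\rm mp}$ can be arbitrarily close to one.

### 5.3 The gain in shared servers

When blocking is rare, the gain is better measured in capacity.

**Theorem 6.** *Fix integers $m,n'\ge0$ and $n\ge1$. Consider all systems with equal service rates and at most $m$ dedicated servers per class. The inequality $b(n')\le b^{\rm mp}(n)$ holds for all of them if and only if $n'\ge(m+1)n$. In that case it also holds for each class separately.*

*Proof.* Sufficiency and the per-class statement follow from Theorem 3.

Suppose that $n'<(m+1)n$. Since $I(m,\rho)\to m$ as $\rho\to0$, we can fix $\rho$ such that $I=I(m,\rho)$ satisfies $n(1+I)>n'$. Take $K$ classes with parameters $(m,\rho)$.

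The probability that $(Y_{2,k})_k=z$ is proportional to $\prod_kP(W_k=z_k)/P(W_k=0)$ on the set $|z|\le n$. For each $j\le n$, the vectors with exactly $j$ nonzero entries have total weight $\binom Kj$ times a positive constant independent of $K$. As $K\to\infty$, the term $j=n$ dominates. Thus both $EY_2$ and $\sum_kP(Y_{2,k}>0)$ tend to $n$.

The derivation of (1) does not require the two systems to have the same number of shared servers. Since $EX_2\le n'$, it gives
$$
\liminf_{K\to\infty}\big(a^{\rm mp}(n)-a(n')\big)\ge n(1+I)-n'>0 .
$$
Hence $b(n')>b^{\rm mp}(n)$ for large $K$. ∎

## 6 Conclusions

For exponential service times with a common rate, we have determined the worst-case gain from maximum packing in two units. It is $0.1331\ldots$ in overall blocking probability, and a factor of $m+1$ in shared servers when each class has at most $m$ dedicated servers. Both extremes arise with many classes. The first result is also the sharp uniform error of the blocking bound of Jonckheere and Leskelä.

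Two questions remain unsettled. We have not determined the infimum of the ratio $a/a^{\rm mp}$ for equal rates, which by the construction in Theorem 5 is at most $1-\gamma$. For unequal rates, Example 2 rules out a nontrivial uniform bound on $b-b^{\rm mp}$, but it does not rule out $a^{\rm mp}-a\le\gamma\rho_{\rm net}$. Lemma 2 holds for arbitrary rates, so the obstacle is the monotonicity used in Theorem 1.

## References

1. S. C. Borst, R. J. Boucherie, and O. J. Boxma. ERMR: a generalised equivalent random method for overflow systems with repacking. CWI Report PNA-R9817, 1998.
2. D. E. Everitt and N. W. Macfadyen. Analysis of multicellular mobile radiotelephone systems with loss. *British Telecom Technology Journal* 1, 1983.
3. L. George, M. Jonckheere, and L. Leskelä. Does repacking improve performance of multiclass loss networks with overflow routing? *Proc. 19th International Teletraffic Congress*, 1365–1374, 2005.
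4. A. Hordijk and A. Ridder. Stochastic inequalities for an overflow model. *Journal of Applied Probability* 24, 1987.
5. M. Jonckheere and L. Leskelä. Stochastic bounds for two-layer loss systems. *Stochastic Models* 24, 583–603, 2008. Numbering follows arXiv:0708.1927.
6. S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics* 9, 1959.
7. S. Karlin, F. Proschan, and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics* 11, 1961.
8. J. Keilson. Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes. *Journal of Applied Probability* 8, 1971.
9. L. Kosten. Über Sperrungswahrscheinlichkeiten bei Staffelschaltungen. *Elektrische Nachrichten-Technik* 14, 1937.
10. M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
11. G. Szegő. Über einige von S. Ramanujan gestellte Aufgaben. *Journal of the London Mathematical Society* 3, 1928.
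12. N. M. van Dijk. On Jackson's product form with "jump-over" blocking. *Operations Research Letters* 7, 1988.
13. N. M. van Dijk and E. van der Sluis. Call packing bound for overflow loss systems. *Performance Evaluation* 66, 1–20, 2009.
14. R. I. Wilkinson. Theories for toll traffic engineering in the U.S.A. *Bell System Technical Journal* 35, 1956.
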